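\documentclass[a4paper,11pt,oneside,reqno]{amsart}
\usepackage[width=15cm,height=22cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

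\begin{document}

\title[Non-diagonal perturbations of random permutation matrices]{Smallest Singular Value for a Class of Non-Diagonal Perturbations of Random Permutation Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{15B52, 60B20, 60C05}
\keywords{Random Matrices, Least Singular Values, Random Permutations, Delocalization}

\begin{abstract}
Let $M$ be a uniform $N\times N$ permutation matrix. Let $D$ be a fixed complex matrix of bounded norm, sparse or dense, whose rows and columns stay away from the vectors with a single non-zero entry. Assume that the constant vector is not an approximate left or right null vector of $D+M$. We prove that $s_{\min}(D+M)\geq N^{-C}$ with probability tending to one, provided that $D$ is far from orthogonal, in the sense that a positive fraction of the singular values of $\Id-D^TD$ exceed a negative power of $N$. If instead $D^TD=\Id$, the bound holds with probability tending to $1/2$, and the sign of the permutation decides the outcome. This is an analogue for the symmetric group, without a rate for the probability, of the theorem of Rudelson and Vershynin on orthogonal perturbations.
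\end{abstract}

\maketitle

\section{Introduction}

Does a random element of a group of unitary matrices make a fixed matrix $D$ well invertible? Rudelson and Vershynin \cite{RV} proved that $\bbP[s_{\min}(D+M)\leq t]\leq t^cN^C$ for every $D$, when $M$ is a Haar unitary matrix of size $N$. For a Haar orthogonal $M$ and a real $D$ of bounded norm they proved the same, with one exception: $D$ must not be close to an orthogonal matrix. Both proofs use infinitesimal rotations.

Ben Arous and Dang \cite{BD}, who credit the question to Vu, asked what remains of these estimates for a discrete subgroup, and first of all for permutation matrices. They treated diagonal $D$. The matrix $D+M$ then splits along the cycles of the permutation, and for i.i.d.\ diagonal entries they obtained polynomial bounds from random walks with negative drift.

If $D$ is not diagonal there is no such splitting. The results we know of concern random regular digraphs and sums of independent permutation matrices, where the whole graph is random. For large degree, polynomial bounds are proved in \cite{BCZ}, \cite{Cook}, \cite{LLTTY}. For fixed degree $d\geq3$, invertibility was proved by Huang \cite{Huang} and M\'esz\'aros \cite{Mes}, by counting null vectors modulo primes. Recently, He and Huang \cite{HH} considered a random $d$-regular digraph shifted by $z\notin\{0,d\}$. They proved a polynomial lower bound for the second smallest singular value and, for $z\in\mathbb Q(i)$, the lower bound $e^{-o(N)}$ for the smallest one.

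In this paper $D$ is deterministic, has no arithmetic structure, and may be dense or singular. The only randomness is one permutation. We assume that $D$ is bounded and that its rows and columns are not concentrated on one entry, which is the regime opposite to that of \cite{BD}. We show that the permutation then behaves as a Haar orthogonal matrix does in \cite{RV}. Apart from the constant vector, which every permutation fixes, the only obstruction to a polynomial bound is approximate orthogonality of $D$.

\subsection{Statements of results}

Let $\sigma$ be a uniform permutation of $[N]=\{1,\dots,N\}$, and let $M=M_\sigma$ be defined by $Me_j=e_{\sigma(j)}$. For a deterministic complex $N\times N$ matrix $D$, let
\begin{equation}
A=D+M .
\end{equation}
We write $s_{\min}=s_1\leq s_2\leq\cdots$ for singular values, $\|\cdot\|$ for Euclidean and operator norms, and $\one=(1,\dots,1)^T$. The transpose $D^T$ is taken without complex conjugation. For a vector $a$, let $\ell(a)$ be the norm that remains when an entry of largest modulus is deleted.

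Fix $K\geq3$. We will use the following assumptions.
\begin{enumerate}
\item[H1.] $\|D\|\leq K$.
\item[H2.] With at most $N^{1-1/K}$ exceptions, the rows $a$ of $D$ satisfy $\ell(a)\geq1/K$. The same holds for the columns.
\item[H3.] $\|(D+\Id)\one\|\geq N^{-K}$ and $\|(D^T+\Id)\one\|\geq N^{-K}$.
\item[H4.] At least $N/K$ singular values of $\Id-D^TD$ are at least $N^{-K}$.
\end{enumerate}
Under H1, a bound $\|\Id-D^TD\|_{HS}^2\geq cN$ implies H4 with a larger $K$. Our main result is the following.

\begin{theorem}\label{main}
There exist a constant $C$ and a sequence $\epsilon_N\to0$, depending only on $K$, such that every $D$ satisfying H1--H4 obeys
\begin{equation}
\bbP[s_{\min}(D+M)\leq N^{-C}]\leq\epsilon_N .
\end{equation}
\end{theorem}

The next theorem describes what can happen without H4.

\begin{theorem}\label{parity}
There exist $C$ and $\epsilon_N\to0$, depending only on $K$, such that the following holds under H1--H3.
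\begin{enumerate}
\item $\bbP[s_2(A)\leq N^{-C}]\leq\epsilon_N$.
\item $\bbP[s_{\min}(A)\leq N^{-C}]\leq\frac12+\epsilon_N$.
\item If $D^TD=\Id$, then $A$ is singular whenever $\sgn\sigma=-\det D$, while
\[
\bbP[s_{\min}(A)\leq N^{-C}\mid\sgn\sigma=\det D]\leq\epsilon_N .
\]
\end{enumerate}
\end{theorem}

In particular, one random permutation makes any fixed digraph of bounded degrees, all at least $2$, well invertible.

\begin{corollary}\label{graphs}
In each case below, $s_{\min}(D+M)\geq N^{-C}$ with probability tending to one, where $C$ depends only on the fixed parameters $\Delta$, $r$, $z$.
\begin{enumerate}
\item $D$ is any $0/1$ matrix whose row and column sums lie in $[2,\Delta]$.
\item $D=X-z\Id$, where $X$ is the adjacency matrix of any $r$-regular directed multigraph, $r\geq1$, with at most $\sqrt N$ loops and multiple edges. Here $z\in\C\setminus\{r+1\}$, and $z\neq0$ if $r=1$.
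\item $D$ is the unitary discrete Fourier matrix.
\end{enumerate}
\end{corollary}

By conditioning, the second item covers shifted sums of $r+1$ independent uniform permutation matrices.

\begin{example}
Neither H2 nor H3 can be omitted. If $(D+\Id)\one=0$, then $A\one=0$ for every $\sigma$. The matrix $D=\mathrm{diag}(0,2,\dots,2)$ satisfies H1, H3 and H4. If $n$ is the length of the cycle of $\sigma$ containing $1$, then $A^{-1}$ has an entry $\pm2^{n-1}$. Since $n$ is uniform on $[N]$, $s_{\min}(A)$ is typically exponentially small.
\end{example}

Both theorems rest on a delocalization property, of the ``no-gaps'' type of \cite{RV2}. Let $|x|_\circ=\dist(x,\C\one)$.

\begin{theorem}\label{deloc}
Assume H1--H2. There exists $q=q(K)$ with the following property. Fix $\epsilon>0$. Let $F\subset\C^N$ be a deterministic subspace of dimension at most $3$, and let $\mathcal H$ be a deterministic family of at most $4^N$ subspaces of codimension at least $\epsilon N$. With probability $1-o(1)$, uniformly in $D,F,\mathcal H$, every $x\notin\C\one$ such that
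\begin{equation}\label{sol}
\dist(Ax,F)\leq N^{-q}|x|_\circ
\end{equation}
has the two properties below.
\begin{enumerate}
\item No disc of radius $N^{-q}|x|_\circ$ contains more than $\epsilon N$ coordinates of $x$.
\item $\dist(x,E)>N^{-q}|x|_\circ$ for every $E\in\mathcal H$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof uses compactness, so it gives no rate for $\epsilon_N$. The exponent $C$ is not optimized. Also, H4 asks for more than the operator norm condition of \cite{RV}.
\end{remark}

\begin{remark}
Several ideas used below appear, for random regular digraphs, in He and Huang \cite{HH}. These are the scale at which null vectors are normalized, the separate treatment of mixed and purely atomic limit laws, the use of the heaviest atoms, the transposition argument of Section~\ref{sectionparity}, and the mixed differences of Section~\ref{grid}. Counting vectors by their empirical law is the entropy method, as in Backhausz and Szegedy \cite{BS}.

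Two parts are new. Theorem~\ref{deloc} is proved without any random graph, from H1--H2 alone. Moreover, the arithmetic arguments of \cite{HH}, \cite{Huang}, \cite{Mes} are replaced by a rigidity argument (Sections~\ref{align} and~\ref{conclusion}), which shows that frequent near-singularity forces $D$ to violate H4.
\end{remark}

\subsection{Organization of the paper}
Section~\ref{sectionsparse} shows that solutions of \eqref{sol} are not sparse. Theorem~\ref{deloc} is proved in Section~\ref{sectiondeloc}, and Theorem~\ref{parity} in Section~\ref{sectionparity}. Section~\ref{sectionmain} contains the proofs of Theorem~\ref{main} and Corollary~\ref{graphs}. Assumption H2 enters through three lemmas, which are proved in Appendix~\ref{appendix}.

\section{Sparse solutions}\label{sectionsparse}

\subsection{Notations}
We set $B=-D$, so that $A=M-B$. We always take $N$ large, and ``w.h.p.'' means with probability $1-o(1)$. The arguments apply to arbitrary sequences of data $D,F,\mathcal H$, so all errors are uniform in these data. Unless we say otherwise, $C$ and $c$ are positive constants depending only on $K$.

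For $x\in\C^N$, let $x_1^*\geq x_2^*\geq\cdots$ be the moduli of the coordinates, and let $\mu_x=\frac1N\sum_j\delta_{x_j}$. The \emph{orbit} of $x$ is the set of its rearrangements. Probability measures on $\C$ carry the weak topology and the bounded Lipschitz distance $d$, so that $d(\mu_x,\mu_y)\leq\|x-y\|/\sqrt N$. Discs are closed. We also write
\begin{equation}
n(y)=\sum_i\min(1,|y_i|^2),\qquad \omega_{ij}=|B_{ij}|^2,\qquad \omega(I,J)=\sum_{i\in I,\,j\in J}\omega_{ij}.
\end{equation}
The row and column sums of $\omega$ are at most $K^2$.

\subsection{Normalization}
Let $p=p(K)\geq1$ be the constant chosen in the proof of Theorem~\ref{notsparse} below, and let $q=p+1$. Put $F'=F+\C(\Id-B)\one$.

\begin{definition}
A vector $x$ is a \emph{normalized solution of size $k$} if $0$ is a median of both the real parts and the imaginary parts of its coordinates, and
\begin{equation}\label{normalized}
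x_k^*=1,\qquad x_j^*\leq(k/j)^p\ \text{ for all }j,\qquad\dist(Ax,F')\leq N^{-1/2}.
\end{equation}
\end{definition}

Let $x\notin\C\one$ satisfy \eqref{sol}. Choose $y\in x+\C\one$ with both medians zero. Let $k$ maximize $j^py_j^*$, and put $t=y_k^*$. Then
\begin{equation}\label{scale}
t\geq N^{-p}y_1^*\geq N^{-p-1/2}|x|_\circ .
\end{equation}
Since $A\one=(\Id-B)\one$, the vector $y/t$ is a normalized solution of size $k$.

\begin{theorem}\label{notsparse}
Under H1--H2, there exist $p$ and $\epsilon_0>0$, depending only on $K$, such that w.h.p.\ there is no normalized solution of size $k\leq\epsilon_0N$.
\end{theorem}

\begin{proof}
Let $R=2K$, $\gamma=1/(16K)$ and $\delta=\gamma/(4K+4)$. Choose $p\geq1$ with $2R(1+\gamma)^{1-p}\leq\delta$.

Let $x$ be a normalized solution of size $k\leq N/2$, and let $m=\lfloor(1+\gamma)k\rfloor$. Form $v$ by rounding the $m$ largest coordinates of $2Rx$ to $\delta\Z[i]$, and replacing the others by $0$. We have
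\[
\sum_{j>m}(k/j)^{2p}\leq(1+\gamma)^{2-2p}\sum_{j>k}(k/j)^2\leq(1+\gamma)^{2-2p}k,
\]
so that $\|v-2Rx\|\leq2\delta\sqrt k$. Since $\|x\|\leq2k^p$ and $\dim F'\leq4$, the vector $2RAx$ is within $2\delta$ of a point $b$ of a deterministic net with at most $(Ck^p)^8\leq C^k$ points. Thus
\begin{equation}\label{sparseeq}
\|Mv-y\|\leq\gamma\sqrt k,\qquad\text{where } y=Bv+b .
\end{equation}

By \eqref{normalized}, $v$ belongs to the set $\mathcal V_k$ of vectors in $(\delta\Z[i])^N$ having at most $m$ non-zero coordinates, with $v_k^*\geq R$ and $\sum_j\log(1+|v_j|/\delta)\leq C_1k$. Here $C_1=C_1(K)$. This set is a union of orbits, and
\[
|\mathcal V_k|\leq\binom Nm e^{3C_1k}\Big(\sum_{a\in\Z[i]}(1+|a|)^{-3}\Big)^m\leq C^k(N/k)^{(1+\gamma)k}.
\]

The bound \eqref{sparseeq} has two consequences. First, $n(y)\leq m+\gamma^2k\leq3k/2$. This condition does not involve $\sigma$. For fixed $b$, Lemma~\ref{image} shows that it holds for a proportion at most $C^k(k/N)^{k/(4K)}$ of $\mathcal V_k$.

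Second, $\sigma$ sends at least $(1-\gamma)k$ of the positions of the $k$ largest coordinates of $v$ into the set $\{i:|y_i|\geq1\}$, which has at most $3k/2$ elements. For fixed $v$ and $b$, this has probability at most $2^k(3k/2N)^{(1-\gamma)k}$.

A normalized solution of size $k$ therefore exists with probability at most
\[
C^k(k/N)^{(1/(4K)-2\gamma)k}=\big(C(k/N)^{1/(8K)}\big)^k .
\]
The sum over $1\leq k\leq\epsilon_0N$ is $o(1)$ if $\epsilon_0$ is small.
\end{proof}

\section{Proof of Theorem~\ref{deloc}}\label{sectiondeloc}

Let $\cP$ be the set of probability measures $\nu$ on $\C$ such that $\nu(|s|>u)\leq u^{-1/p}$ for all $u>0$, $\nu(|s|\geq1)\geq\epsilon_0$, and each of the four half-planes $\pm\Re s\geq0$, $\pm\Im s\geq0$ has mass at least $1/2$. This set is compact and contains no point mass. By Theorem~\ref{notsparse}, w.h.p.\ every normalized solution has $\mu_x\in\cP$. We will show that $\mu_x$ also avoids the measures with atoms.

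A normalized solution has norm at most $2N^p$. So there is a deterministic set $\mathcal B$ of at most $N^C$ vectors such that every normalized solution satisfies
\begin{equation}\label{netb}
\|Ax-b\|\leq1\quad\text{for some }b\in\mathcal B .
\end{equation}

\subsection{Two counting lemmas}
Let $Z(s)=\sup\sum_{a\in\Lambda}e^{-s|a-y|^2}$, where the supremum is over $y\in\C$ and $1$-separated sets $\Lambda\subset\C$. At most $(2u+1)^2$ points of $\Lambda$ are within distance $u$ of $y$, and at most one is closer than $1/2$. Hence $Z(s)<\infty$ for $s>0$, and $Z(s)\to1$ as $s\to\infty$. Thus $h(\theta)=\theta+\log Z(1/\theta)$ is finite and tends to $0$ as $\theta\to0$.

\begin{lemma}\label{count}
Fix $\delta\in(0,1]$, $\theta>0$, and a $\delta$-separated set $\Lambda\subset\C$. Let
\[
\cL=\{v\in\Lambda^N: v_j^*\leq2(N/j)^p\text{ for all }j\}.
\]
\begin{enumerate}
\item For $v\in\cL$, the measure $\mu_v^{\otimes N}$ gives mass at least $e^{-o(N)}$ to the orbit of $v$.
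\item If a deterministic set $\cF\subset\cL$ contains a proportion at most $e^{-aN}$ of each orbit, then for every $b\in\C^N$,
\[
\bbP\big[\exists v\in\cF:\ \|Av-b\|\leq\theta\delta\sqrt N\big]\leq e^{(h(\theta)-a+o(1))N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set $\Lambda$ has $O(N^{1/2})$ points of modulus at most $N^{1/4}$, and $v\in\cL$ has at most $2N^{1-1/(4p)}$ larger coordinates. So $v$ takes $O(N^{1-c})$ distinct values. There are $e^{o(N)}$ empirical laws on these values, and $\mu_v$ is the most likely one under $\mu_v^{\otimes N}$. This proves (1).

An orbit is a list of values with multiplicities, so $\cL$ has $e^{o(N)}$ orbits. The number of $u\in\Lambda^N$ with $\|u-y\|\leq\theta\delta\sqrt N$ is at most
\[
e^{\theta N}\sum_{u\in\Lambda^N}e^{-\|u-y\|^2/(\theta\delta^2)}\leq e^{h(\theta)N}.
\]
Take $y=Bv+b$. Since $Mv$ is uniform on the orbit $O$ of $v$, a given $v$ contributes at most $e^{h(\theta)N}/|O|$. Summing over $v\in\cF$ gives (2).
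\end{proof}

The next lemma says that a solution cannot satisfy many additional linear equations in coordinates where it is spread out.

\begin{lemma}\label{linear}
For $\rho>0$ and $L\geq1$ there exists $\kappa=\kappa(K,\rho,L)>0$ with the following property. Fix $\delta\in(0,1]$, and a deterministic family of at most $L^N$ pairs $(H,u)$, where $H$ has $N$ columns and $\|H\|\leq K$. W.h.p.\ there are no normalized solution $x$, pair $(H,u)$ and set $T\subset[N]$ such that
\begin{enumerate}
\item[a)] $\sum_{j\in T}\|He_j\|^2\geq\rho N$;
\item[b)] each disc of radius $\delta$ contains $x_j$ for at most $\kappa N$ indices $j\in T$;
\item[c)] $\|Hx-u\|\leq\delta\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $(H,u,T)$ satisfying a), and take $\Lambda=\delta\Z[i]$. Let $\cF$ be the set of $v\in\cL$ which take each value at most $\kappa N$ times on $T$, and satisfy $\|Hv-u\|\leq(K+1)\delta\sqrt N$. If $x$ satisfies b) and c), then its rounding $v$ belongs to $\cF$, and $\|Av-b\|\leq(K+2)\delta\sqrt N$ for some $b\in\mathcal B$.

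Let $\beta=\rho/(2K^2)$. The projections of the columns of $H$ on a space of dimension at most $\beta N$ have total squared norm at most $\rho N/2$. We can thus choose greedily an ordered set $J\subset T$, with $|J|\geq\beta N$, such that each column in $J$ has squared distance at least $\rho/2$ from the span of the earlier ones.

Divide each orbit into classes, by permuting the coordinates in $J$ only. If $\kappa<\beta/e$, a class meeting $\cF$ has at least $|J|!/(\kappa N)^{|J|}\geq(\beta/e\kappa)^{\beta N}$ elements. In their Gram--Schmidt basis, the columns in $J$ form a triangular matrix. Fixing $v_{J^c}$ and summing over one coordinate at a time, we get
\[
\sum_{v_J\in\Lambda^J}e^{-\|Hv-u\|^2/\delta^2}\leq Z(\rho/2)^N .
\]
So a class has at most $e^{(K+1)^2N}Z(\rho/2)^N$ elements in $\cF$.

Hence $\cF$ contains a proportion at most $e^{-aN}$ of each orbit, where $a$ does not depend on $\delta$, and $a\to\infty$ as $\kappa\to0$. We conclude by Lemma~\ref{count} with $\theta=K+2$, and a union bound over the at most $(2L)^NN^C$ choices of $(H,u,T,b)$.
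\end{proof}

\subsection{Excluding atoms}

\begin{theorem}\label{noatom}
If $\nu\in\cP$ has an atom, then $\nu$ has an open neighborhood $\cU$ such that w.h.p.\ no normalized solution has $\mu_x\in\cU$.
\end{theorem}

\begin{proof}
\emph{First case: $\nu$ is purely atomic.}
Let $\cU_1$ and $a>0$ be given by Lemma~\ref{atoms}. Choose $\theta\leq1$ with $h(\theta)<a/2$, and a finite set $\Sigma$ with $\nu(\Sigma^c)<\theta^2/(K+2)^2$. Choose $\delta\leq1$ so small that $\Sigma$ is $\delta$-separated and $\cU_1$ contains the ball of radius $3\delta$ around $\nu$. Let $\Lambda\supset\Sigma$ be a maximal $\delta$-separated set, and let
\[
\cU=\Big\{\mu:\ d(\mu,\nu)<\delta,\ \int\dist(s,\Lambda)^2\,d\mu(s)<\frac{\theta^2\delta^2}{(K+2)^2}\Big\}.
\]
Since $\dist(\cdot,\Lambda)\leq\delta$, this is an open neighborhood of $\nu$.

Let $x$ be a normalized solution with $\mu_x\in\cU$, and let $v$ be a nearest point of $\Lambda^N$. Then $v\in\cL$ and $\|x-v\|\leq\theta\delta\sqrt N/(K+2)$. By \eqref{netb},
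\[
\|Mv-(Bv+b)\|\leq\theta\delta\sqrt N\quad\text{for some }b\in\mathcal B .
\]
Since $\mu_{Mv}=\mu_v$, both $\mu_v$ and $\mu_{Bv+b}$ belong to $\cU_1$. For fixed $b$, Lemma~\ref{atoms} and Lemma~\ref{count}(1) show that such vectors $v$ form a proportion at most $e^{-aN+o(N)}$ of each orbit. Lemma~\ref{count}(2), summed over $b$, settles this case.

\emph{Second case: $\nu=\nu_a+\nu_c$, with non-zero atomic and atomless parts.}
Let both parts have mass greater than $2\epsilon'$, with $\epsilon'>0$. Let $\rho\leq\epsilon'$ be given by Lemma~\ref{cut} for $\epsilon'$, and put $\gamma=\rho/(4K^2)$. We choose, in this order:
\begin{itemize}
\item a finite set $\Sigma$ with $\nu_a(\Sigma^c)<\gamma$;
\item the constant $\kappa$ of Lemma~\ref{linear}, for $\rho/2$ and $L=|\Sigma|+2$;
\item a finite set $\Sigma'\supset\Sigma$ containing all atoms of mass at least $\kappa/2$;
\item $\delta\leq1$ such that $\nu_c(\dist(\cdot,\Sigma')\leq\delta/2)<\gamma$, and $\nu(\Delta\setminus\Sigma')<\kappa$ for every disc $\Delta$ of radius $2\delta$.
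\end{itemize}
For a normalized solution $x$, consider the disjoint sets
\[
J=\{j:\dist(x_j,\Sigma)<\delta/2\},\qquad T=\{j:\dist(x_j,\Sigma')>\delta/2\}.
\]
By tightness and the portmanteau theorem, if $\mu_x$ is close enough to $\nu$, then $T$ satisfies b) of Lemma~\ref{linear}, $|J|>(\nu_a(\C)-\gamma)N$, and $|T|>(\nu_c(\C)-\gamma)N$.

Let $I=\sigma(J)$. On the event of Lemma~\ref{cut} we have $\omega(I,J^c)\geq\rho N$. Since $|J^c\setminus T|\leq2\gamma N$, it follows that $\omega(I,T)\geq\rho N/2$. This is a), for the matrix $H$ made of the rows of $B$ in $I$.

For $i\in I$, the number $(Mx)_i$ is within $\delta/2$ of some $a_i\in\Sigma$. By \eqref{netb}, c) holds with $u=(a_i-b_i)_{i\in I}$. There are at most $(|\Sigma|+1)^N|\mathcal B|\leq L^N$ possible pairs $(H,u)$, and Lemma~\ref{linear} excludes all of them w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{deloc}]
Fix $\kappa>0$. The measures in $\cP$ with an atom of mass at least $\kappa$ form a compact set. Cover it by finitely many of the neighborhoods of Theorem~\ref{noatom}. The uncovered part of $\cP$ is compact, and its elements have no atom of mass $\kappa$ or more. So there exists $\delta\in(0,1]$ such that they all give mass at most $\kappa$ to every disc of radius $\delta$. Therefore, w.h.p.,
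\begin{equation}\label{spread}
\mu_x(\Delta)\leq\kappa\quad\text{for all normalized solutions $x$ and all discs $\Delta$ of radius }\delta .
\end{equation}
By \eqref{scale}, normalization turns the length $N^{-q}|x|_\circ$ into a length at most $N^{-1/2}$. Taking $\kappa=\epsilon$ proves (1).

For (2), apply Lemma~\ref{linear} with $\rho=\epsilon/2$, $L=4$, $T=[N]$, $u=0$, and $H$ the orthogonal projection on $(E+\C\one)^\perp$, for $E\in\mathcal H$. Condition b) is \eqref{spread}, for the $\kappa$ of that lemma.
\end{proof}

\section{Proof of Theorem~\ref{parity}}\label{sectionparity}

A \emph{random difference} is a vector $w=e_i-e_j$, where $i,j$ are independent and uniform in $[N]$, and independent of $M$. The matrix $\tau_w=\Id-ww^T$ exchanges $i$ and $j$. Hence $M'=\tau_wM$ is uniform and independent of $w$. Let
\begin{equation}
A'=D+M'=A-ww^TM,\qquad\eta=N^{-2(q+K+1)-1}.
\end{equation}
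The proof of the next lemma follows \cite[Section 3.1]{HH}.

\begin{lemma}\label{pair}
Under H1--H3, $\bbP[s_{\min}(A)\leq\eta\text{ and }s_{\min}(A')\leq\eta]=o(1)$.
\end{lemma}

\begin{proof}
On this event there are unit vectors $v=v(M)$ and $u=u(M')$ with $\|Av\|\leq\eta$ and $\|A'^Tu\|\leq\eta$. Then
\begin{equation}\label{product}
|u^Tw|\,|w^TMv|=|u^T(A-A')v|\leq2\eta .
\end{equation}
We have $|v|_\circ\geq N^{-K-1}$, since otherwise H3 would give
\[
\|Av\|\geq\tfrac12N^{-K-1/2}-(K+1)N^{-K-1}>\eta .
\]
So $v$ satisfies \eqref{sol} with $F=\{0\}$. Since $w$ is independent of $M$, and $\epsilon$ is arbitrary in Theorem~\ref{deloc}(1), we have $|w^TMv|>N^{-q-K-1}$ outside an event of probability $o(1)$. The same argument, for $D^T$ and $M'^T$, applies to $|u^Tw|$. These two bounds contradict \eqref{product}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{parity}]
Since $A-A'$ has rank at most one, $s_2(A)\geq\max(s_1(A),s_1(A'))$, which gives (1). Since $A$ and $A'$ have the same law, Lemma~\ref{pair} also gives (2).

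If $D^TD=\Id$, then $A=DA^TM$, so that $\det A=\det D\cdot\sgn\sigma\cdot\det A$. Thus $A$ is singular when $\sgn\sigma=-\det D$. When $\sgn\sigma=\det D$ and $w\neq0$, it is $A'$ that is singular, and Lemma~\ref{pair} gives (3).
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{sectionmain}

Call $M$ \emph{good} if $s_{\min}(A)>\eta$. For good $M$, let
\begin{equation}
G=MA^{-1},\qquad S=G+G^T .
\end{equation}
If $D$ is orthogonal, then $S=\Id$. We will show that frequent near-singularity forces a relation of a similar kind between $G$ and $G^T$, and that this relation contradicts H4.

Let $\varepsilon=N^{-L}\leq\eta/2$, where $L$ is chosen at the end. We write $O_*(t)$ for a quantity of norm at most $N^Ct$, where $C$ depends on $K$ but \emph{not on $L$}. All the indices below are independent, uniform in $[N]$, and independent of $M$. Let $U$ and $V$ be the $N\times3$ matrices with columns $e_{i_s}-e_{i_0}$ and $e_{j_s}-e_{j_0}$, for $s=1,2,3$.

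\subsection{Random minors of the inverse}

\begin{lemma}\label{minor}
Let $W$ have $l\leq3$ columns, which are either independent random differences, or of the form $e_{k_s}-e_{k_0}$. Outside an event of probability $o(1)$, if $M$ is good, then:
\begin{enumerate}
\item $|A^{-1}Wz|_\circ\geq c\|z\|$ for every $z\in\C^l$;
\item if $W$ is independent of $U$, then $U^TGW$ has a left inverse which is $O_*(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the unit vector in the direction of $A\one=(\Id+D)\one$. W.h.p.\ the indices of $W$ are distinct, and the restriction of $f$ to them has norm at most $1/2$. Then, for $x=A^{-1}Wz$,
\[
(K+1)|x|_\circ\geq\dist(Wz,\C f)\geq\|Wz\|/2\geq\|z\|/2 .
\]
This proves (1).

Now condition on $W$, and apply Theorem~\ref{deloc}(1) with $F$ the range of $W$. For $s\leq l$, given $M,i_0,\dots,i_{s-1}$, choose a unit vector $z$ annihilated by the first $s-1$ rows of $U^TGW$. Row $s$, applied to $z$, equals $(Mx)_{i_s}-(Mx)_{i_0}$, which w.h.p.\ has modulus at least $cN^{-q}$. So each of the first $l$ rows is at distance at least $cN^{-q}$ from the span of the earlier ones. Their determinant has modulus at least $(cN^{-q})^l$, and their entries are $O_*(1)$. This proves (2).
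\end{proof}

\subsection{A vanishing block}\label{grid}
Assume from now on that, along a subsequence, $\bbP[s_{\min}(A)\leq\varepsilon]\geq2\alpha$ for a fixed $\alpha>0$. It is enough to reach a contradiction when $L=L(K)$ is large.

By Lemma~\ref{pair}, with probability at least $\alpha$, $M$ is good and $s_{\min}(A')\leq\varepsilon$. We have $A'=(\Id-ww^TG)A$. Unless $w^TGw=1$, it follows that
\[
A'^{-1}=A^{-1}\Big(\Id+\frac{ww^TG}{1-w^TGw}\Big).
\]
So, with probability at least $\alpha$, $M$ is good and
\begin{equation}\label{entry}
|1-w^TGw|=|1-G_{ii}-G_{jj}+S_{ij}|\leq4\varepsilon/\eta^2 .
\end{equation}
By repeated use of Jensen's inequality, with probability at least $\alpha^{16}$, $M$ is good and \eqref{entry} holds for all sixteen pairs $(i_s,j_t)$, $0\leq s,t\leq3$. Each entry of $U^TSV$ is an alternating sum of four of the numbers $1-G_{ii}-G_{jj}+S_{ij}$.

Let $\cE=\cE(U,V)$ be the set of good permutation matrices for which $\|U^TSV\|\leq48\varepsilon/\eta^2$. We have shown that
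\begin{equation}\label{positive}
\bbP[M\in\cE]\geq\alpha^{16}.
\end{equation}

\subsection{From a positive fraction to almost all}\label{align}
For good $M$, call a vector $a$ \emph{aligned} if there exists $\lambda\in\C$ with
\begin{equation}
|\lambda|\leq N^{C_2},\qquad\|U^TG^Ta-\lambda\,U^TGa\|\leq N^{C_2}\varepsilon .
\end{equation}

\begin{lemma}\label{aligned}
There exists $C_2=C_2(K)$ such that, for a random difference $a$ independent of $(U,V)$,
\[
\bbP[M\in\cE\text{ and $a$ is not aligned}]=o(1).
\]
\end{lemma}

\begin{proof}
Let $b,b'$ be two more independent random differences. Let $\Omega$ be the event that all indices are distinct and that, if $M$ is good, the $3\times3$ matrices $U^TG[a,b,b']$ and $V^TG[a,b,b']$ have inverses bounded as in Lemma~\ref{minor}. Then $\bbP[\Omega^c]=o(1)$. We first prove a deterministic statement:
\begin{equation}\label{claim}
\text{on $\Omega$, if $M$, $\tau_b\tau_aM$ and $\tau_{b'}\tau_aM$ belong to $\cE$, then $a$ is aligned.}
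\end{equation}

Let $W=[a,b]$, and mark with a tilde the objects attached to $\tau_b\tau_aM=(\Id-WW^T)M$. Since $\tilde A=(\Id-WW^TG)A$ is invertible, the $2\times2$ matrix $\Gamma=(\Id-W^TGW)^{-1}$ exists, and
\[
A\tilde A^{-1}=\Id+W\Gamma W^TG,\qquad A\tilde A^{-1}W=W\Gamma .
\]
Both permutations are good, so $\Gamma$ and $\Gamma^{-1}$ are $O_*(1)$. Moreover,
\[
\tilde G=(\Id-WW^T)(G+GW\Gamma W^TG).
\]
Since $U^TW=V^TW=0$, we obtain
\begin{equation}\label{key}
U^T(\tilde S-S)V=(U^TGW)\,\Gamma\,(W^TGV)+(U^TG^TW)\,\Gamma^T(V^TGW)^T .
\end{equation}
The left side is $O_*(\varepsilon)$. On $\Omega$, the matrix $\Gamma^T(V^TGW)^T$ has a right inverse which is $O_*(1)$. Multiplying \eqref{key} by it and taking the first column, we find
\[
U^TG^Ta=\lambda\,U^TGa+\beta\,U^TGb+O_*(\varepsilon),\qquad\lambda,\beta=O_*(1).
\]
The same holds with $b'$ in place of $b$, for some $\lambda',\beta'$. Subtracting the two relations and inverting $U^TG[a,b,b']$ gives $\beta=O_*(\varepsilon)$. This proves \eqref{claim}.

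We now use the invariance of the uniform measure. The matrix $M_1=\tau_aM$ is uniform and independent of $(a,U,V)$. Let
\[
r=r(M_1,U,V)=\bbP[\tau_bM_1\in\cE\mid M_1,U,V].
\]
Since $M=\tau_aM_1$, we also have $r=\bbP[M\in\cE\mid M_1,U,V]$. Thus $\bbP[M\in\cE,\ r\leq t]\leq t$ for every $t>0$.

Condition on $(M,a,U,V)$, and suppose that $M\in\cE$, $r>t$, and $a$ is not aligned. With probability $r^2>t^2$, both $\tau_bM_1$ and $\tau_{b'}M_1$ belong to $\cE$, and then $\Omega$ fails by \eqref{claim}. So the probability in the lemma is at most $t+\bbP[\Omega^c]/t^2$. Let $N\to\infty$ and then $t\to0$.
\end{proof}

\subsection{Conclusion}\label{conclusion}
Take three new indices $k_0,k_1,k$, and let
\[
a_1=e_{k_1}-e_{k_0},\qquad a_2=e_k-e_{k_0},\qquad a_3=a_2-a_1 .
\]
Each of these is a random difference. We discard an event of probability $o(1)$, given by Lemmas~\ref{minor} and~\ref{aligned}. If $M\in\cE$, then all three vectors are aligned, and $U^TG[a_1,a_2]$ has a left inverse which is $O_*(1)$. Choose the multiplier $\lambda_s$ of $a_s$ as a function of $(M,U,a_s)$. In particular, $\lambda_1$ does not depend on $k$. By linearity,
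\[
(\lambda_2-\lambda_3)\,U^TGa_2-(\lambda_1-\lambda_3)\,U^TGa_1=O_*(\varepsilon),
\]
so that $\lambda_2=\lambda_1+O_*(\varepsilon)$.

Let $u$ be the first column of $U$. The first row of the relation for $a_2$ now says that the coordinates $k$ and $k_0$ of $Gu-\lambda_1G^Tu$ differ by $O_*(\varepsilon)$. We apply Markov's inequality to the proportion of indices $k$ for which this fails, and use \eqref{positive}. With probability at least $\alpha^{16}-o(1)$, $M$ is good and
\begin{equation}\label{global}
Gu=\lambda_1G^Tu+\zeta\one+y+O_*(\varepsilon).
\end{equation}
Here $\zeta\in\C$, and both $y$ and $u$ are supported on a set $I$ with $|I|\leq N/(8K)$.

Let $x=A^{-1}u$ and $Q=\Id-B^TB=\Id-D^TD$. Since $Gu=Mx=Bx+u$, we have
\[
A^TGu=M^TMx-B^T(Bx+u)=Qx-B^Tu .
\]
Also $A^TG^T=M^T$. Applying $A^T$ to \eqref{global}, we see that $Qx$ is within $O_*(\varepsilon)$ of the space
\[
Y_{I,J}=\C^J+B^T\C^I+\C(\Id-B^T)\one,\qquad J=\sigma^{-1}(I),
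\]
where $\C^I$ denotes the vectors supported on $I$.

For any sets $I,J$ of size at most $N/(8K)$, let $\Pi_{I,J}$ be the orthogonal projection on $Y_{I,J}^\perp$. The matrix $Q-\Pi_{I,J}Q$ has rank at most $N/(4K)+1$. By H4 and interlacing, at least $N/(2K)$ singular values of $\Pi_{I,J}Q$ are at least $N^{-K}$. Let $E_{I,J}$ be the orthogonal complement of the corresponding right singular vectors. These spaces are deterministic, have codimension at least $N/(2K)$, and number at most $4^N$.

We have shown that, with probability at least $\alpha^{16}-o(1)$, $M$ is good and
\[
\min_{I,J}\dist(x,E_{I,J})\leq N^K\min_{I,J}\|\Pi_{I,J}Qx\|\leq N^{C_3-L},
\]
where $C_3$ depends only on $K$. On the other hand, condition on $u$ and take $F=\C u$. By Theorem~\ref{deloc}(2) and Lemma~\ref{minor}(1), the probability that $M$ is good and this minimum is at most $cN^{-q}$ is $o(1)$. For $L\geq C_3+q+1$ we have a contradiction. This proves Theorem~\ref{main}. \qed

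\begin{proof}[Proof of Corollary~\ref{graphs}]
H1--H3 are immediate in the three cases, for $K$ large. It remains to check that $\|\Id-D^TD\|_{HS}^2\geq cN$.

In the first case, the diagonal entries of $D^TD-\Id$ are at least $1$. In the second, all but at most $\sqrt N$ of them equal $r-1+z^2$. If this number is zero, then $z$ is imaginary and non-zero, and the imaginary part of $D^TD$ is $-(\Im z)(X+X^T)$. In the third, $D^TD$ is the matrix of $j\mapsto-j$ modulo $N$.
\end{proof}

\appendix
\section{Three consequences of assumption H2}\label{appendix}

We assume H1--H2. Call a row or column $a$ of $B$ \emph{regular} if $\ell(a)\geq1/K$. Its entries can be split into two \emph{groups}, each of $\omega$-weight at least $m_0=1/(2K^2)$. To see this, put entries into the first group, in decreasing order, until its weight reaches $m_0$.

Besides Gaussian concentration for Lipschitz functions, we use two classical inequalities.
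\begin{itemize}
\item McDiarmid \cite{McD}: if changing one of $N$ independent variables changes a real function $f$ by at most $\Delta$, then $\bbP[|f-\bbE f|\geq t]\leq2e^{-2t^2/(N\Delta^2)}$.
\item Kolmogorov--Rogozin \cite{Rog}: if each of $n$ independent real variables lies in any interval of length $r$ with probability at most $1-\beta$, then their sum lies in any such interval with probability at most $C/\sqrt{\beta n}$, for an absolute constant $C$.
\end{itemize}

\subsection{The image of a random sparse vector}

\begin{lemma}\label{image}
Let $1\leq k\leq N/2$ and $R=2K$. Let $v$ have at most $2k$ non-zero coordinates, with $v_k^*\geq R$. If $v'$ is uniform on the orbit of $v$, then for every $b\in\C^N$,
\[
\bbP[n(Bv'+b)\leq3k/2]\leq C^k(k/N)^{k/(4K)} .
\]
\end{lemma}

\begin{proof}
We use a Fourier representation and H\"older's inequality, in the spirit of \cite{Hal}. Let $r=e^{-\lambda}=(k/N)^{1/(2K)}$, and
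\[
\Phi(y)=\prod_i\big(r+(1-r)r^{|y_i|^2}\big)\geq r^{n(y)} .
\]
Then $\Phi(y)=\bbE e^{i\Re(g^Ty)}$, where $g_i=\theta_i\zeta_i$. Here all variables are independent, $\theta_i\in\{0,1\}$ vanishes with probability $r$, and $\Re\zeta_i,\Im\zeta_i$ are centered Gaussian with variance $2\lambda$.

Let $z_1,z_2,\dots$ be the non-zero coordinates of $v$, by decreasing modulus. Place them at independent uniform positions $j_1,j_2,\dots$. These positions are distinct with probability at least $e^{-2k}$, and conditionally on this we obtain $v'$. Let $\phi(g)=\frac1N\sum_je^{i\Re(g^TBe_j)}$. Then
\[
\bbE\,\Phi\Big(b+\sum_sz_sBe_{j_s}\Big)\leq\bbE\prod_{s\leq k}|\phi(z_sg)|\leq\prod_{s\leq k}\|\phi(z_sg)\|_{L^{2k}}\leq\|\phi(Rg)\|_{L^{2k}}^k .
\]
For the last step, expanding the power shows that $\bbE|\phi(zg)|^{2k}$ is an average of terms $\Phi(zy)$, with $y$ not depending on $z$. It is therefore a non-increasing function of $|z|$.

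We have $\bbE\phi(Rg)=\frac1N\sum_j\bbE\,r^{R^2\sum_i\theta_i\omega_{ij}}$. In one group of a regular column, the indices with $\theta_i=0$ carry more than half of the weight with probability at most $2r$. Since $R^2m_0=2$, each group contributes a factor at most $3r$. Hence
\[
0\leq\bbE\phi(Rg)\leq9r^2+N^{-1/K}\leq10r^2 .
\]
Given $\theta$, the function $\phi(Rg)$ is $RK/\sqrt N$-Lipschitz in $\zeta$. Its conditional mean is $\frac1N\sum_j\exp(-\lambda R^2\sum_i\theta_i\omega_{ij})$, which changes by at most $\lambda R^2K^2/N$ when one $\theta_i$ changes. Gaussian concentration and McDiarmid's inequality give
\[
\|\phi(Rg)-\bbE\phi(Rg)\|_{L^{2k}}\leq C(1+\lambda)\sqrt{k/N}=C(1+\lambda)r^K\leq Cr^2,
\]
since $K\geq3$. By Markov's inequality, the probability in the lemma is at most $e^{2k}r^{-3k/2}(Cr^2)^k\leq C^kr^{k/2}$.
\end{proof}

\subsection{Cuts}

\begin{lemma}\label{cut}
For every $\epsilon\in(0,1/2)$ there exists $\rho>0$ such that, w.h.p.,
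\[
\omega(\sigma(T)^c,T)\geq\rho N\quad\text{whenever }\epsilon N\leq|T|\leq(1-\epsilon)N .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: small sets.} We find $\theta_0\in(0,\epsilon]$ and $\rho_0>0$ such that, with $k=\lfloor\theta_0N\rfloor$, w.h.p.
\begin{equation}\label{small}
\omega(\sigma(J)^c,J)>\rho_0N\quad\text{whenever }|J|=k .
\end{equation}
Say that a set $I$ of $k$ rows \emph{covers} a column $j$ if this column is regular and $\omega(I^c,j)\leq m_0/2$. At most $K^2k/m_0$ columns are covered by $I$.

Let $\Theta_{ii'}=\sum_j\omega_{ij}\omega_{i'j}$, so that the row sums of $\Theta$ are at most $K^4$. Both groups of a covered column have weight at least $m_0/2$ in $I$. Thus, if $I$ covers at least $k/2$ columns,
\[
\sum_{i<i'\text{ in }I}\Theta_{ii'}\geq2c_1k,\qquad c_1=m_0^2/16 .
\]
Draw a uniform $I$ one element at a time. Each element adds at most $K^4$ to this sum, and adds at most $2K^4\theta_0$ in conditional mean. To reach $2c_1k$, at least $c_2k$ elements must add more than $c_1$, where $c_2=c_1/K^4$. So the sets $I$ covering at least $k/2$ columns form a proportion at most $2^k(C\theta_0)^{c_2k}$.

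Let $\rho_0=c_2m_0\theta_0/8$. If $J$ violates \eqref{small}, then $I=\sigma(J)$ covers at least $(1-c_2/2)k$ columns of $\sigma^{-1}(I)$. For fixed $I$, this has probability at most $2^k(C\theta_0)^{(1-c_2/2)k}$. The total probability is at most $\binom Nk4^k(C\theta_0)^{(1+c_2/2)k}$, which is $o(1)$ if $\theta_0$ is small.

\emph{Step 2: sets that almost fill their neighborhood.} Let $c_3=\theta_0\epsilon/4$ and $\beta=\min(\rho_0/2,\,c_3m_0/4)$. Put $\cN(J)=\{i:\omega(i,J)\geq\beta\}$. We show that, for $\gamma>0$ small, w.h.p.\ no $J$ with $\theta_0\leq|J|/N\leq1-\epsilon$ satisfies
\begin{equation}\label{tight}
\sigma(J)\subset\cN(J),\qquad|\cN(J)|\leq|J|+\gamma N .
\end{equation}
Let $\theta\in[\theta_0,1-\epsilon]$, with $\theta N$ an integer, and let $J$ contain each index independently with probability $\theta$. In one group of a regular row, the fraction of the weight lying in $J$ has mean $\theta$. It is therefore at least $c_3/2$ with probability at least $\theta-c_3/2$. The two groups are independent, so
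\[
\bbP[\omega(i,J)\geq2\beta]\geq1-(1-\theta+c_3/2)^2\geq\theta+3c_3 .
\]
The sum $\sum_i\min\big(1,(\omega(i,J)/\beta-1)_+\big)$ is at most $|\cN(J)|$ and has mean at least $(\theta+2c_3)N$. One index changes it by at most $K^2/\beta$. Also $\bbP[|J|=\theta N]\geq1/(N+1)$. By McDiarmid's inequality, among the sets of size $\theta N$, those with $|\cN(J)|\leq(\theta+c_3)N$ form a proportion at most $e^{-c_4N}$. Here $c_4=c_4(K,\epsilon)>0$.

Let $\gamma\leq c_3$. Only these sets can satisfy \eqref{tight}, and each does so with probability at most $\binom N{\lfloor\gamma N\rfloor}/\binom N{\theta N}$. The total is at most $Ne^{-c_4N}\binom N{\lfloor\gamma N\rfloor}$, which is $o(1)$ for small $\gamma$. We also require $K^2\gamma\leq\rho_0/2$.

\emph{Step 3.} Let $\rho=\beta\gamma$, and suppose that $T$ violates the lemma. Then $|\cN(T)\setminus\sigma(T)|\leq\gamma N$. Starting from $J=T$, delete, one at a time, indices $j\in J$ with $\sigma(j)\notin\cN(J)$. The set $\cN(J)\setminus\sigma(J)$ never grows. If we reach $|J|=k$, then
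\[
\omega(\sigma(J)^c,J)\leq\beta N+K^2\gamma N\leq\rho_0N,
\]
contrary to \eqref{small}. If we stop earlier, then \eqref{tight} holds. W.h.p.\ neither is possible.
\end{proof}

\subsection{A law with atoms is not reproduced}

\begin{lemma}\label{atoms}
Let $\nu$ be a probability measure on $\C$ which has an atom and is not a point mass. There exist a neighborhood $\cU_1$ of $\nu$ and $a>0$, depending only on $\nu$ and $K$, such that the following holds for large $N$. For every $\mu\in\cU_1$ and $b\in\C^N$, if $\xi$ has law $\mu^{\otimes N}$, then
\[
\bbP[\mu_{B\xi+b}\in\cU_1]\leq e^{-aN}.
\]
\end{lemma}

\begin{proof}
Constants may depend on $\nu$ here. Let $\Sigma$ be the finite set of atoms of maximal mass, and let $\pi=\nu(\Sigma)$. Write $\cQ(Y,r)=\sup_y\bbP[|Y-y|\leq r]$.

\emph{Step 1.} For $\mu$ near $\nu$ and every vector $z\neq0$, the sum $Y=\sum_jz_j\xi_j$ satisfies
\begin{equation}\label{nondeg}
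\cQ(Y,c\|z\|)\leq1-c .
\end{equation}
Indeed, let $\xi'$ be an independent copy of $\xi$, with corresponding sum $Y'$. For some $c_0>0$ and all $\mu$ near $\nu$, we have $\bbP[|\xi_j-\xi_j'|>c_0]\geq c_0$. So $\sum_j|z_j|^2|\xi_j-\xi_j'|^2\geq c_0^3\|z\|^2/2$ with probability at least $c_0/2$. The differences are symmetric. The Paley--Zygmund inequality for random signs then gives $\bbP[|Y-Y'|^2\geq c_0^3\|z\|^2/4]\geq c_0/24$. Since $\cQ(Y,r)^2\leq\bbP[|Y-Y'|\leq2r]$, \eqref{nondeg} follows.

\emph{Step 2.} There exist $t>0$ and a neighborhood $\cU_0$ of $\nu$ such that
\begin{equation}\label{gap}
\bbP\Big[\dist\Big(\beta+\sum_jz_j\xi_j,\Sigma\Big)\leq t\Big]\leq\pi-t
\end{equation}
for all $\mu\in\cU_0$, all $\beta\in\C$, and all vectors $z$, of any length, with $\|z\|\leq K$ and $\ell(z)\geq1/(2K)$.

If not, \eqref{gap} fails along a sequence with $t\to0$ and $\mu\to\nu$. We may assume that $z_1$ is the largest entry of $z$, and that $z_1\to\alpha\in\C$.

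Suppose that $\alpha=0$, and fix an integer $m$. Eventually $z$ can be split into $m$ blocks of norm at least $\|z\|/\sqrt{2m}$. Let $r=c/(2K\sqrt{2m})$. By \eqref{nondeg}, either the real or the imaginary part of each block sum lies in any interval of length $r$ with probability at most $1-c/2$. The same part works for half of the blocks. By the Kolmogorov--Rogozin inequality, the probability in \eqref{gap} is eventually at most $C|\Sigma|/\sqrt m$. For large $m$ this is a contradiction.

Suppose that $\alpha\neq0$. Along a subsequence, $\beta+\sum_{j\geq2}z_j\xi_j$ converges in law to a variable $Y_\infty$ with values in $\C\cup\{\infty\}$. By \eqref{nondeg}, $Y_\infty$ is not a finite constant. The upper limit of the probability in \eqref{gap} is at most
\[
\bbE\big[\nu\big((\Sigma-Y_\infty)/\alpha\big)\,;\ Y_\infty\neq\infty\big].
\]
For $y\in\C$ we have $\nu((\Sigma-y)/\alpha)\leq\pi$, with equality only if $(\Sigma-y)/\alpha=\Sigma$. Comparing barycenters, this holds for at most one $y$. So the expectation is less than $\pi$, which is again a contradiction.

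\emph{Step 3.} Let $\varphi=(1-\dist(\cdot,\Sigma)/t)_+$. Choose a small $\gamma\leq t/(40K^4)$, a large $R$, and a neighborhood $\cU_1$ of $\nu$, so that every $\mu\in\cU_1$ satisfies
\[
\int\varphi\,d\mu>\pi-t/4,\qquad\mu(|s|>R)\leq\gamma,\qquad\mu(\,\cdot\mid|s|\leq R)\in\cU_0 .
\]
Except with probability $e^{-cN}$, the set $J=\{j:|\xi_j|>R\}$ has at most $2\gamma N$ elements. Condition on such a $J$ and on $\xi_J$. At most $8K^4\gamma N\leq tN/5$ rows have $\omega(i,J)>1/(4K^2)$. The restriction to $J^c$ of any other regular row satisfies the hypotheses of \eqref{gap}. Therefore
\[
X=\frac1N\sum_i\varphi\big((B\xi+b)_i\big)
\]
has conditional mean at most $\pi-3t/4$. By Markov's inequality, the event $\{X\leq\pi-t/2\}$ has conditional probability at least $t/4$.

Changing $sN$ coordinates of $\xi$ in $J^c$ changes $X$ by at most $2RK\sqrt s/t$. Fix $s>0$ so that this is at most $t/4$. McDiarmid's inequality, applied to the Hamming distance from $\xi_{J^c}$ to the above event, shows that this distance exceeds $sN$ with probability at most $e^{-cN}$. So, except with exponentially small probability, $X\leq\pi-t/4$. In that case $\mu_{B\xi+b}\notin\cU_1$.
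\end{proof}

\end{document}
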